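# Optimal Estimation under the Minimum Error Entropy Criterion beyond Rotation Invariance

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When every conditional density is unimodal and rotation invariant about its center, that center is known to minimize the Shannon and Renyi entropies of the estimation error. We show that the rotation group can be replaced by any compact orthogonal group that fixes no nonzero vector and satisfies von Neumann's trace inequality, with unimodality understood in the order induced by the group. The conclusion holds for every Renyi order $\alpha\in[0,\infty]$. It covers, for example, matrix parameters whose conditional densities are unitarily invariant about their centers and have convex level sets. Conversely, for groups without nonzero fixed vectors in dimension at most three, optimality at all orders requires a subgroup of this kind. The same is true in every dimension for groups of permutations and of sign changes. For every finite group of proper rotations, optimality fails at small orders.**

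## I. INTRODUCTION

Let $X\in\mathbb R^n$ be an unknown parameter, $Y\in\mathbb R^m$ an observation with distribution $F$, and $p(x|y)$ a jointly Borel conditional density. For a Borel estimator $g$, the error $X-g(Y)$ has density

$$p^g(x)=\int p(x+g(y)\,|\,y)\,dF(y).\tag{1}$$

A minimum error entropy (MEE) estimator minimizes

$$H_\alpha(X-g(Y))=\frac1{1-\alpha}\log V_\alpha(p^g),\qquad V_\alpha(p)=\int p^\alpha\,dx,\tag{2}$$

where $V_\alpha$ is the information potential. The orders $0$, $1$ and $\infty$ correspond to $\log\operatorname{vol}\{p>0\}$, $-\int p\log p$ and $-\log\|p\|_\infty$.

Otáhal [1] proved that the conditional mean minimizes the Shannon entropy when $Y$ takes finitely many values and the conditional densities are isotropic and unimodal. He also gave a counterexample with symmetric densities that are not isotropic. Chen and Geman [2] treated arbitrary mixtures of conditionally symmetric and unimodal (CSUM) densities, and Chen, Wang, Zheng and Príncipe [3] extended their theorem to Renyi entropy. In these results, symmetry in dimension $n>1$ means rotation invariance, so all level sets must be balls.

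Related inequalities are known under less symmetry. The theorems of Anderson [4] and Mudholkar [5] give the order $\alpha=2$ for invariant densities with convex level sets. Bezdek and Naszódi [6] compared unions of translates of unconditional convex bodies, which corresponds to $\alpha=0$. Majorization was used to compare all Renyi entropies at once in [7], and in [8] for sums of unconditional log-concave vectors. The unconditional results of [6], [8] apply a scalar inequality along lines perpendicular to a mirror of symmetry. For matrix parameters, where the natural symmetry is $x\mapsto UxV$, such mirrors are in general not available.

How much symmetry, then, makes the center optimal at every order? Let $\Gamma$ be a closed subgroup of the orthogonal group, and let $\mathcal O(x)$ be the convex hull of the orbit $\Gamma x$. Following Eaton and Perlman [9], we consider measurable functions $f:\mathbb R^n\to[0,\infty]$ such that

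$$f(z)\ge f(x)\quad\text{whenever }z\in\mathcal O(x),\tag{3}$$

and we call them *$\Gamma$-unimodal*. Every $\Gamma$-invariant function with convex upper level sets is $\Gamma$-unimodal, and so are mixtures and maxima of such functions.

We call $\Gamma$ *admissible* if it fixes no nonzero vector and there is a closed convex cone $C$, meeting every orbit, such that

$$\langle u,\gamma v\rangle\le\langle u,v\rangle\qquad(u,v\in C,\ \gamma\in\Gamma).\tag{4}$$

Condition (4) is the abstract form of von Neumann's trace inequality. It defines Eaton's group-induced cone orderings [10] and Lewis's normal decomposition systems [11]. Table 1 lists standard examples. Products of admissible groups are again admissible.

| Space | Group | $\Gamma$-unimodal densities |
|---|---|---|
| $\mathbb R^n$ | $O(n)$ | the CSUM densities of [1]–[3] |
| $\mathbb R^n$ | all sign changes | even and unimodal in each coordinate |
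| vectors with zero sum | all permutations | Schur-concave |
| $\mathbb R^n$ | a finite reflection group with no nonzero fixed vector | the monotone densities of [9] |
| real or complex $k\times l$ matrices | $x\mapsto UxV$ | nonincreasing under weak majorization of the singular values |
| traceless symmetric or Hermitian matrices | $x\mapsto UxU^*$ | Schur-concave in the eigenvalues |

Table 1. Some admissible groups. The matrices $U,V$ are orthogonal or unitary.

In Section II we prove that the center is optimal at every order for every admissible group. The first row of Table 1 recovers the theorem of [3]. In the matrix rows, the level sets may be nuclear norm balls for one observation, operator norm balls for another, and nonconvex for a third. In Section III we give two obstructions for other groups. They characterize the required symmetry for $n\le3$, and for several families of groups in all dimensions.

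## II. MAIN THEOREM AND THE PROOF

For integrable $f\ge0$ and $s>0$, write

$$\Lambda_s(f)=\int(f-s)_+\,dx .$$

This functional is 1-Lipschitz on $L^1$ and continuous in $s$.

*Theorem 1:* Let $\Gamma$ be admissible. Let $\mu$ be a Borel function such that $x\mapsto p(x+\mu(y)|y)$ is $\Gamma$-unimodal for every $y$. Then the following hold for every Borel $g$.

a) $\Lambda_s(p^g)\le\Lambda_s(p^\mu)$ for all $s>0$. That is, $p^\mu$ majorizes $p^g$.

b) For all $\alpha\in[0,\infty]$, provided for $\alpha=1$ that both sides are defined,

$$H_\alpha(X-\mu(Y))\le H_\alpha(X-g(Y)).\tag{5}$$

c) If the two sides of (5) are equal and finite for one $\alpha\in(0,\infty)$, they are equal for all $\alpha$. If in addition $V_2(p^\mu)<\infty$ and every $p(\cdot|y)$ is finite and continuous with a unique maximum point, then $g(Y)-\mu(Y)$ is almost surely constant.

*Remark:* Averaging over $\Gamma$ gives $0\in\mathcal O(x)$ for every $x$. Hence $\Gamma$-unimodal functions are nonincreasing along rays, and $\mu(y)$ is a conditional mode. It is also the conditional mean when that exists, and the coordinatewise median when $-I\in\Gamma$. Averaging (4) gives

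$$\langle u,v\rangle\ge0\qquad(u,v\in C).\tag{6}$$

*Proof of the Theorem:* The main step is the case of finite mixtures.

*Proposition 1:* Let $\Gamma$ be admissible, and let $f_1,\dots,f_N$ be integrable and $\Gamma$-unimodal. For all $a_1,\dots,a_N\in\mathbb R^n$ and $s>0$,

$$\Lambda_s\Big(\sum_i f_i(\cdot+a_i)\Big)\le\Lambda_s\Big(\sum_i f_i\Big).\tag{7}$$

*Proof of the Proposition:* We use four lemmas. The first splits the space into a part with enough mirrors and a part governed by a connected group. On the second part we move all the points $x+a_i$ by one Brownian motion and follow their generalized eigenvalues. Lemmas 2 and 3 show that driving these eigenvalue processes by identical noise can only increase the functional. Lemma 4 shows that, under identical noise, the effect of the shifts disappears.

Let $K$ be the identity component of $\Gamma$, let $U_0$ be its space of fixed vectors, and put $U_1=U_0^\perp$. A representation is *polar* if some linear subspace meets all orbits, and meets them orthogonally. The relation of (4) to reflection groups and polar representations is known (see [12], [13]). We include a proof of the form needed here.

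*Lemma 1:* The action of $K$ on $U_1$ is polar. The space $U_0$ is spanned by vectors $e$ such that reflection in $e^\perp$ maps each $\Gamma$-orbit to itself.

*Proof of Lemma 1:* Let $\mathfrak s=\operatorname{span}C$, and let $\mathfrak g$ be the Lie algebra of $\Gamma$. Differentiating (4) at the identity gives $\mathfrak g\mathfrak s\perp\mathfrak s$. The map $\Gamma\times\mathfrak s\to\mathbb R^n$ is onto, so by Sard's theorem $\mathfrak s=(\mathfrak gz)^\perp$ for some $z\in\mathfrak s$. This is a maximal rank condition, so it holds on an open dense set $\mathfrak s'\subset\mathfrak s$.

Fix $z\in\mathfrak s'$. For any $x$, a maximizer $k\in K$ of $\langle kx,z\rangle$ satisfies $kx\perp\mathfrak gz$. Thus $\mathfrak s$ meets every $K$-orbit. In particular $U_0\subset\mathfrak s$, and the subspace $\mathfrak s\cap U_1$ shows that the action on $U_1$ is polar.

Let $\mathcal W=\{\gamma|_{\mathfrak s}:\gamma\in\Gamma,\ \gamma\mathfrak s=\mathfrak s\}$. This compact group has zero Lie algebra, so it is finite. If $z\in\mathfrak s'$ and $\gamma z\in C$, then $\mathfrak s\subset(\mathfrak g\gamma z)^\perp=\gamma\mathfrak s$. Hence $\mathcal WC\supset\mathfrak s'$, and so $\mathcal WC=\mathfrak s$.

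Take $x$ in the relative interior of $C$ with trivial stabilizer in $\mathcal W$. We claim that

$$C=\{z\in\mathfrak s:\langle z,x-wx\rangle\ge0\ \text{ for all }w\in\mathcal W\}.$$

The inclusion of $C$ in this set is (4). Conversely, suppose $z$ satisfies the inequalities strictly for $w\ne I$, and choose $w$ with $w^{-1}z\in C$. Then (4) gives $\langle z,wx\rangle\ge\langle z,x\rangle$, so $w=I$. Such points $z$ are dense in the set on the right, which proves the claim.

So $C$ is polyhedral. Let $e$ be a normal to one of its facets. For each $x$ as above, $x-wx\in\mathbb Re$ for some $w\neq I$. Finitely many proper subspaces cannot cover an open set, so a single $w$ has this property for all $x\in\mathfrak s$. That $w$ is the reflection of $\mathfrak s$ in $e^\perp$.

By (6), $C$ contains no line, so its facet normals span $\mathfrak s$. Since $\Gamma$ preserves $U_0$, each facet normal lies in $U_0$ or in $U_1$, and those in $U_0$ span $U_0$. For such a normal $e$, the reflection $\sigma$ of $\mathbb R^n$ in $e^\perp$ commutes with $K$. Writing $x=kz$ with $k\in K$ and $z\in\mathfrak s$, we get $\sigma x=k\sigma z\in\Gamma x$.

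Q.E.D. (Lemma 1)

In Lemmas 2–4 we work on $U_1$, which we may suppose nonzero. Dadok's theorem [14] states that a polar representation of a compact connected group, without nonzero fixed vectors, has the same orbits as the isotropy representation of a symmetric space of noncompact type. Since (3) depends only on the orbits, we may take $K$ to act by such a representation.

We use the following standard facts [15], [16]. There is a subspace $\mathfrak a\subset U_1$ spanned by a root system, with positive roots $\Sigma^+$, simple roots $\beta_1,\dots,\beta_r$, and Weyl-invariant multiplicities $m_\beta\ge1$. Let $D=\{z\in\mathfrak a:\langle\beta_j,z\rangle\ge0\ \forall j\}$, with interior $D^\circ$.

* (F1) The orbit $Kx$ meets $D$ in exactly one point $\lambda(x)$, and $\langle u,kv\rangle\le\langle u,v\rangle$ for $u,v\in D$, $k\in K$. In particular $\lambda$ is 1-Lipschitz and $|\lambda(x)|=|x|$.
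* (F2) The map $\lambda$ is smooth on the regular set $\lambda^{-1}(D^\circ)$. The complement of this set is a finite union of submanifolds of codimension at least two.
* (F3) At a regular point $x=k\lambda(x)$, the gradient of $\langle u,\lambda(\cdot)\rangle$ is $ku$ for $u\in\mathfrak a$, and $\frac12\Delta\lambda(x)=b(\lambda(x))$, where

$$b(z)=\frac12\sum_{\beta\in\Sigma^+}\frac{m_\beta\,\beta}{\langle\beta,z\rangle}.$$

Let $\omega_1,\dots,\omega_r$ be the basis dual to the simple roots; it generates the cone $D$. We use the coordinates $z^l=\langle\omega_l,z\rangle$, so that $z=\sum_l z^l\beta_l$, and we order $\mathfrak a$ coordinatewise.

By (F1), the support function of $\operatorname{conv}(Kx)$ is $w\mapsto\langle\lambda(w),\lambda(x)\rangle$. If $z,z'\in D$ and $z\le z'$, it follows that $z\in\operatorname{conv}(Kz')$. Thus *$K$-unimodal functions are nonincreasing on $D$.* As in (6), inner products on $D$ are nonnegative, so

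$$\langle u,z\rangle>0\qquad(u\in D\setminus\{0\},\ z\in D^\circ).\tag{8}$$

Let $B$ be a standard Brownian motion in $U_1$, and let $x$ be regular. By (F2), $x+B_t$ almost surely stays regular. By (F3), Itô's formula and Lévy's characterization, $Z_t=\lambda(x+B_t)$ solves

$$Z_t=z+W_t+\int_0^tb(Z_{t'})\,dt',\tag{9}$$

where $z=\lambda(x)$ and $W$ is a standard Brownian motion in $\mathfrak a$. For Hermitian matrices this is Dyson's equation [17]. Since $b$ is locally Lipschitz on $D^\circ$, the solution is determined by $z$ and the path $W$. We denote it by $Z_t(z,W)$. For every $z\in D^\circ$ and every standard Brownian motion $W$, it almost surely exists in $D^\circ$ for all time.

*Lemma 2:* For $\varepsilon>0$ let $D_\varepsilon=\{z:\langle\beta_j,z\rangle\ge\varepsilon\ \forall j\}$.

a) There is a continuous nondecreasing map $\Pi:\mathfrak a\to D_\varepsilon$ which is the identity on $D_\varepsilon$.

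b) For all sufficiently small $\tau>0$, the map $z\mapsto z+\tau b(z)$ is nondecreasing on $D_\varepsilon$.

*Proof of Lemma 2:* a) Distinct simple roots have nonpositive inner product, so $D_\varepsilon$ is defined by the inequalities

$$|\beta_j|^2z^j\ge\varepsilon+\sum_{l\ne j}|\langle\beta_j,\beta_l\rangle|\,z^l .$$

It is therefore closed under coordinatewise infima of families that are bounded below. Fix $e\in D^\circ$; its coordinates are positive by (8). The set $\{z'\in D_\varepsilon:z'\ge z\}$ contains $z+te$ for large $t$. Let $\Pi z$ be its least element. Then $\Pi$ is nondecreasing and fixes $D_\varepsilon$. Also $\Pi(z+te)\le\Pi z+te$ for $t\ge0$, which together with monotonicity makes $\Pi$ Lipschitz.

b) For $l\ne j$,

$$\frac{\partial b^l}{\partial z^j}=-\frac12\sum_{\beta\in\Sigma^+}m_\beta\frac{\langle\beta,\omega_l\rangle\langle\beta,\beta_j\rangle}{\langle\beta,z\rangle^2}.$$

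Multiples of $\beta_j$ contribute zero. The reflection $\sigma_j$ in $\beta_j^\perp$ permutes the other positive roots. It preserves $m_\beta$ and $\langle\beta,\omega_l\rangle\ge0$, and it reverses the sign of $\langle\beta,\beta_j\rangle$. If $\langle\beta,\beta_j\rangle>0$, then $\langle\beta,z\rangle\ge\langle\sigma_j\beta,z\rangle>0$, so the pair $\{\beta,\sigma_j\beta\}$ contributes a nonnegative amount.

The off-diagonal entries of the Jacobian of $b$ are thus nonnegative, and its diagonal entries are bounded on $D_\varepsilon$. For small $\tau$, the Jacobian of $z+\tau b(z)$ has nonnegative entries throughout the convex set $D_\varepsilon$.

Q.E.D. (Lemma 2)

The next lemma is a version of Slepian's comparison principle [18] in which the correlations may be random.

*Lemma 3:* Let $W^1,\dots,W^N$ be standard Brownian motions in $\mathfrak a$ for a common filtration. Suppose that their quadratic covariations satisfy

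$$d\big[\langle u,W^i\rangle,\langle v,W^j\rangle\big]_t\le\langle u,v\rangle\,dt\qquad(u,v\in D).\tag{10}$$

Let $W$ be a standard Brownian motion in $\mathfrak a$, let $z_i\in D^\circ$, and let $f_i$ be bounded, continuous and nonincreasing on $D$. Then for $T>0$,

$$\mathbb E\Big(\sum_if_i(Z_T(z_i,W^i))-s\Big)_+\le\mathbb E\Big(\sum_if_i(Z_T(z_i,W))-s\Big)_+ .\tag{11}$$

*Proof of Lemma 3:* Put $\tau=T/M$ and $t_k=k\tau$. For a path $w$, let

$$\xi_t(w)=\big(w_{t\wedge t_k}-w_{t\wedge t_{k-1}}\big)_{k=1}^M\in\mathfrak a^M .$$

Let $h_i:\mathfrak a^M\to\mathbb R$ be bounded, continuous and nonincreasing in all coordinates, and let $\varphi:\mathbb R\to\mathbb R$ be convex. We first show that

$$\mathbb E\,\varphi\Big(\sum_ih_i(\xi_T(W^i))\Big)\le\mathbb E\,\varphi\Big(\sum_ih_i(\xi_T(W))\Big).\tag{12}$$

By mollification we may assume that $\varphi$ is smooth and that each $h_i$ is smooth with bounded derivatives. Define

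$$\Phi(t,\eta_1,\dots,\eta_N)=\mathbb E\,\varphi\Big(\sum_ih_i\big(\eta_i+\xi_T(W)-\xi_t(W)\big)\Big).$$

For $t_{k-1}<t<t_k$, let $\partial_{il}$ denote differentiation in coordinate $l$ of the $k$-th block of $\eta_i$. Then

$$\partial_t\Phi+\frac12\sum_{i,j,l,l'}\langle\omega_l,\omega_{l'}\rangle\,\partial_{il}\partial_{jl'}\Phi=0 .$$

For $i\ne j$ we have $\partial_{il}\partial_{jl'}\Phi=\mathbb E[\varphi''\,\partial_{il}h_i\,\partial_{jl'}h_j]\ge0$. Apply Itô's formula to $\Phi(t,\xi_t(W^1),\dots,\xi_t(W^N))$. The terms with $i=j$ cancel, leaving the drift

$$\frac12\sum_{i\ne j}\sum_{l,l'}\partial_{il}\partial_{jl'}\Phi\cdot\Big(d\big[\langle\omega_l,W^i\rangle,\langle\omega_{l'},W^j\rangle\big]_t-\langle\omega_l,\omega_{l'}\rangle\,dt\Big).$$

This is nonpositive by (10), so the process is a bounded supermartingale. Comparing times $T$ and $0$ gives (12).

Now fix $\varepsilon$ and take $M$ large. Given $(\xi_1,\dots,\xi_M)\in\mathfrak a^M$, set

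$$\zeta_0=z_i,\qquad\zeta_k=\Pi\zeta_{k-1}+\tau b(\Pi\zeta_{k-1})+\xi_k,\qquad h_i(\xi_1,\dots,\xi_M)=f_i(\Pi\zeta_M).$$

By Lemma 2, inequality (12) applies to these $h_i$, with $\varphi(t)=(t-s)_+$.

As long as the iterates lie in $D_\varepsilon$, where $b$ is Lipschitz, this recursion is the Euler scheme for (9). Suppose a solution of (9) stays in $D_{2\varepsilon}$ on $[0,T]$. The discrete Gronwall inequality then shows that the iterates stay in $D_\varepsilon$ for large $M$ and converge uniformly to the solution. The probability that any of the $2N$ solutions in (11) fails to stay in $D_{2\varepsilon}$ tends to zero with $\varepsilon$. The integrands are uniformly bounded, so (11) follows on letting $M\to\infty$ and then $\varepsilon\to0$.

Q.E.D. (Lemma 3)

*Lemma 4:* Inequality (7) holds for integrable $K$-unimodal functions on $U_1$ and shifts $a_i\in U_1$.

*Proof of Lemma 4:* Suppose first that the $f_i$ are $L$-Lipschitz and vanish for $|x|>R$. Let $\rho>\max_i|a_i|$. For almost every $x$, the points $x$ and $x+a_i$ are all regular; fix such an $x$.

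The process $\lambda(x+a_i+B_t)$ solves (9) with a Brownian motion $W^i$. By (F3),

$$d\langle u,W^i_t\rangle=\langle k_i(t)u,dB_t\rangle\quad\text{with }k_i(t)\in K .$$

The covariation in (10) therefore has density $\langle k_i(t)u,k_j(t)v\rangle$, which is at most $\langle u,v\rangle$ by (F1). Put $Z^i_t=Z_t(\lambda(x+a_i),W)$ and $Z^0_t=Z_t(\lambda(x),W)$, all with the same $W$. Since $f_i=f_i\circ\lambda$, Lemma 3 gives

$$\mathbb E\Big(\sum_if_i(x+a_i+B_T)-s\Big)_+\le\mathbb E\Big(\sum_if_i(Z^i_T)-s\Big)_+ .\tag{13}$$

The noise cancels in the difference $\delta_t=Z^i_t-Z^0_t$. Since the roots span $\mathfrak a$, there is a constant $c>0$ with

$$\frac d{dt}|\delta_t|^2=-\sum_{\beta\in\Sigma^+}\frac{m_\beta\langle\beta,\delta_t\rangle^2}{\langle\beta,Z^i_t\rangle\langle\beta,Z^0_t\rangle}\le-\frac{2c\,|\delta_t|^2}{|Z^i_t|\,|Z^0_t|}.$$

Hence $|\delta_t|\le|\delta_0|\le\rho$, and then

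$$|\delta_T|\le\rho\exp\Big(-c\int_0^T\frac{dt}{(|Z^0_t|+\rho)^2}\Big).$$

Moreover $|f_i(Z^i_T)-f_i(Z^0_T)|\le L|\delta_T|\,\mathbf 1\{|Z^0_T|\le R+\rho\}$, and $Z^0$ has the law of $\lambda(x+B)$. The right side of (13) is therefore at most

$$\mathbb E\Big(\sum_if_i(x+B_T)-s\Big)_++NL\rho\;\mathbb E\Big[\mathbf 1\{|x+B_T|\le R+\rho\}\exp\Big(-c\int_0^T\frac{dt}{(|x+B_t|+\rho)^2}\Big)\Big].$$

Integrate over $x$ and substitute $x'=x+B_T$. Since $B_{T-t}-B_T$ is a Brownian motion on $[0,T]$, we obtain

$$\Lambda_s\Big(\sum_if_i(\cdot+a_i)\Big)\le\Lambda_s\Big(\sum_if_i\Big)+NL\rho\int_{|x'|\le R+\rho}\mathbb E\exp\Big(-c\int_0^T\frac{dt}{(|x'+B_t|+\rho)^2}\Big)dx'.\tag{14}$$

Almost surely $|B_t|^2=O(t\log\log t)$, so the time integral diverges as $T\to\infty$. By dominated convergence the last term of (14) tends to zero. This proves the Lipschitz case.

It remains to approximate a general $f$ in $L^1$. Here $\mathcal O$ refers to the group $K$. Take a dense sequence $(q_j)$ in $U_1$ and put

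$$f^{(k)}(x)=\max_{j\le k}\ \min\{f(q_j),k\}\cdot\min\{1,\ k\operatorname{dist}(x,U_1\setminus\mathcal O(q_j))\}.$$

Each term is invariant and has convex upper level sets. So $f^{(k)}$ is $K$-unimodal, Lipschitz and compactly supported. The sequence is nondecreasing, and $f^{(k)}\le f$ by (3).

If $x$ is regular, then $0$ is interior to $\mathcal O(x)$ by (8). Let $1<t'<t$. For $q_j$ close to $t'x$, we have $x\in\operatorname{int}\mathcal O(q_j)$ and $q_j\in\mathcal O(tx)$. Thus $\lim_kf^{(k)}(x)\ge f(tx)$ for all $t>1$. Since $f$ is monotone on each ray, $f^{(k)}\to f$ almost everywhere, and hence in $L^1$.

Q.E.D. (Lemma 4)

We can now prove (7). The restriction of $f_i$ to each translate $x_0+U_1$, with $x_0\in U_0$, is $K$-unimodal. By Lemma 4 and Fubini's theorem, replacing every $a_i$ by its projection on $U_0$ does not decrease the left side of (7).

Next let $e_1,\dots,e_d$ be unit vectors spanning $U_0$, as in Lemma 1. By (3), for $x\perp e_j$ the function $t\mapsto f_i(x+te_j)$ is even and unimodal. For integrable, even, unimodal functions $\phi_i\geq 0$ on $\mathbb R$ and shifts $c_i$, let $E=\{t:\sum_i\phi_i(t+c_i)>s\}$, and let $E^*$ be the centered interval of the same length. We have the familiar scalar inequality

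$$\Lambda_s\Big(\sum_i\phi_i(\cdot+c_i)\Big)=\sum_i\int_{E+c_i}\phi_i-s\operatorname{vol}E\le\int_{E^*}\Big(\sum_i\phi_i-s\Big)\le\Lambda_s\Big(\sum_i\phi_i\Big).$$

Applying it on lines parallel to $e_j$ shows that projecting all the $a_i$ onto $e_j^\perp$ does not decrease the left side of (7). The product of these $d$ projections has norm less than one on $U_0$. Iterating it sends every $a_i$ to zero, and (7) follows from the continuity of translation in $L^1$.

Q.E.D. (Proposition 1)

We return to Theorem 1. Put $f_y=p(\cdot+\mu(y)|y)$ and $a=g-\mu$. The pair $(p^\mu,p^g)$ is the Bochner integral of $y\mapsto(f_y,f_y(\cdot+a(y)))$ in $L^1\times L^1$. It is therefore a limit of finite convex combinations of these pairs, and Proposition 1 gives a).

For a probability density $p$ we have $\int\min(p,s)\,dx=1-\Lambda_s(p)$. By Tonelli's theorem,

$$V_\alpha(p)=\begin{cases}\alpha(1-\alpha)\int_0^\infty(1-\Lambda_s(p))\,s^{\alpha-2}ds,&0<\alpha<1,\\[2pt] \alpha(\alpha-1)\int_0^\infty\Lambda_s(p)\,s^{\alpha-2}ds,&\alpha>1.\end{cases}\tag{15}$$

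Likewise, whenever the left side is defined,

$$-\int p\log p=-1+\int_0^1(1-\Lambda_s(p))\frac{ds}s-\int_1^\infty\Lambda_s(p)\frac{ds}s.\tag{16}$$

Finally, $\operatorname{vol}\{p>0\}=\lim_{s\downarrow0}(1-\Lambda_s(p))/s$ and $\|p\|_\infty=\inf\{s:\Lambda_s(p)=0\}$. Thus a) implies b).

For c), finite equality at one order forces $\Lambda_s(p^g)=\Lambda_s(p^\mu)$ for all $s$, by (15), (16) and continuity in $s$. So equality holds at all orders.

Now make the additional assumptions of c). Apply Proposition 1 with $s=1$ to the indicators of the level sets $A=\{f_y>t\}$ and $A'=\{f_{y'}>t'\}$, where $t,t'>0$. This gives

$$\operatorname{vol}\big((A-a(y))\cap(A'-a(y'))\big)\le\operatorname{vol}(A\cap A').\tag{17}$$

Integrating the two sides over $t,t',y,y'$ yields $V_2(p^g)$ and $V_2(p^\mu)$, which are equal and finite. So (17) is an equality almost everywhere.

By continuity, uniqueness of the maximum and monotonicity on rays, $A$ and $A'$ are neighborhoods of $0$ that shrink to $0$ as $t\uparrow f_y(0)$ and $t'\uparrow f_{y'}(0)$. If $a(y)\ne a(y')$, then (17) is strict for all levels close enough to these maxima. Hence $a(y)=a(y')$ for $F\otimes F$-almost every pair.

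Q.E.D. (Theorem 1)

## III. CONVERSE THEOREM AND THE PROOF

Throughout this section $\Gamma$ is a closed subgroup of $O(n)$ that fixes no nonzero vector, and $\mathbb B$ is the closed unit ball.

We say that $\Gamma$ *fails* if there is a model of the following kind. The observation $Y$ takes finitely many values, each $p(\cdot|y)$ is uniform on a $\Gamma$-invariant convex body (so $\mu=0$), and some estimator $g$ satisfies

$$H_\alpha(X-g(Y))<H_\alpha(X-\mu(Y))\quad\text{for all sufficiently small }\alpha\ge0 .$$

*Theorem 2:* The group $\Gamma$ fails in each of the following cases.

a) There are smooth $\Gamma$-invariant functions $P_1,\dots,P_k$ with

$$\int_{\mathbb B}\nabla P_1\wedge\dots\wedge\nabla P_k\,dx\ne0.\tag{18}$$

This happens whenever $\Gamma$ is finite and fixes a nonzero element of $\bigwedge^k\mathbb R^n$ for some $k\ge1$. In particular, it happens for every finite $\Gamma\subset SO(n)$.

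b) $\Gamma$ is finite, and there are a unit vector $x_0$, linearly independent vectors $u,v$, and a vector $e$ such that

$$\langle u,\gamma x_0\rangle<\langle u,x_0\rangle,\quad\langle v,\gamma x_0\rangle<\langle v,x_0\rangle\quad(\gamma\ne I),\qquad\sum_{\gamma\in\Gamma}\langle e,\gamma u\rangle\langle e,\gamma v\rangle<0.\tag{19}$$

*Proof of the Theorem:* We use translation covers, as in the Kakeya problem (see [19]). It suffices to find compact sets $E$ and $\Omega$ with $\operatorname{vol}\Omega<\operatorname{vol}E$, such that $\Omega$ contains a translate $\mathcal O(x)+a(x)$ for every $x\in E$.

Indeed, choose $\delta>0$ with $\operatorname{vol}(\Omega+\delta\mathbb B)<\operatorname{vol}E$, and a $\delta$-net $x_1,\dots,x_N$ in $E$. Let $Y$ be uniform on $\{1,\dots,N\}$, let $p(\cdot|i)$ be uniform on $\mathcal O(x_i)+\delta\mathbb B$, and set $g(i)=-a(x_i)$. Then $p^\mu>0$ on $E$, while $p^g$ vanishes outside $\Omega+\delta\mathbb B$. This gives the strict inequality at $\alpha=0$, and by continuity for small $\alpha$.

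a) Take $k$ minimal such that (18) holds for some $P_1,\dots,P_k$, and call the integral $\Theta$. Choose vectors $v_j$ with $\langle v_1\wedge\dots\wedge v_k,\Theta\rangle<0$. Put $a(x)=t\sum_jP_j(x)v_j$ with $t>0$ small.

The map $x\mapsto x+a(x)$ is $C^2$-close to the identity near $\mathbb B$, so it maps $\mathbb B$ diffeomorphically onto a convex body $\Omega$. Since $a$ is constant on orbits, $\Omega$ contains $\Gamma x+a(x)$, and hence $\mathcal O(x)+a(x)$, for every $x\in\mathbb B$. The Jacobian determinant is

$$1+\sum_{\emptyset\ne J\subset\{1,\dots,k\}}t^{|J|}\Big\langle\bigwedge_{j\in J}v_j,\ \bigwedge_{j\in J}\nabla P_j\Big\rangle .$$

By minimality of $k$, the terms with $|J|<k$ integrate to zero. Thus $\operatorname{vol}\Omega<\operatorname{vol}\mathbb B$, and we take $E=\mathbb B$.

Now suppose that $\Gamma$ is finite and fixes $\theta\in\bigwedge^k\mathbb R^n\setminus\{0\}$. Choose a unit vector $x_0$ with trivial stabilizer and vectors $w_j$ with $\langle\theta,x_0\wedge w_2\wedge\dots\wedge w_k\rangle>0$. For $j\ge2$, choose a smooth invariant $P_j$ equal to $\langle w_j,\cdot\rangle$ near $x_0$. Let $P_1\ge0$ be smooth, invariant, positive at $x_0$ and supported close to $\Gamma x_0$. The divergence theorem gives

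$$\int_{\mathbb B}\langle\theta,\nabla P_1\wedge\dots\wedge\nabla P_k\rangle=\int_{\partial\mathbb B}P_1\,\langle\theta,x\wedge\nabla P_2\wedge\dots\wedge\nabla P_k\rangle .$$

The last integrand is invariant, nonnegative and positive near $x_0$, so (18) holds.

b) Let $S_w(x)=\max_\gamma\langle\gamma w,x\rangle$, an invariant convex function, and let $\chi(t)=\min\{1,(1-t)_+\}$. Write $\xi=(S_u-S_u(x_0))/\varepsilon$ and $\eta=(S_v-S_v(x_0))/\varepsilon$, and define

$$f=\chi\Big(\frac{|x|-1}\delta\Big)\chi(\xi)\chi(\eta),\qquad h=\chi\Big(\frac{1-S_{x_0}}\delta\Big)\chi(-\xi)\chi(-\eta).$$

Both $f$ and $1-h$ are Lipschitz and $\Gamma$-unimodal, and $f$ has compact support. The supports of $f$ and $h$ meet only within distance $(4\delta+\delta^2)^{1/2}$ of $\Gamma x_0$. By (19), we can fix $\delta$ so small that these neighborhoods of the points $\gamma x_0$ are disjoint, with $S_u=\langle\gamma u,\cdot\rangle$ and $S_v=\langle\gamma v,\cdot\rangle$ on the neighborhood of $\gamma x_0$.

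On the common support $|\xi|,|\eta|\le1$, so its volume is $O(\varepsilon^2)$ as $\varepsilon\to0$. Since $\chi'(t)\chi'(-t)=0$ almost everywhere, on the part of the common support near $\gamma x_0$ we have

$$-\partial_ef\,\partial_eh=\varepsilon^{-2}\,w_\varepsilon\,\langle e,\gamma u\rangle\langle e,\gamma v\rangle+O(\varepsilon^{-1}),$$

where

$$w_\varepsilon=\chi\Big(\frac{|x|-1}\delta\Big)\chi\Big(\frac{1-S_{x_0}}\delta\Big)\mathbf 1\{|\xi|<1,\ |\eta|<1,\ \xi\eta<0\}.$$

The weight $w_\varepsilon$ is invariant, and $\int w_\varepsilon\ge c\varepsilon^2$ with $c>0$. By (19), $-\int\partial_ef\,\partial_eh<0$ for small $\varepsilon$.

The function $\psi(z)=\int f(x)h(x+z)\,dx$ is $C^2$ and invariant, so $\nabla\psi(0)=0$. We have just shown that $\partial_e^2\psi(0)<0$. Hence $\psi(te)<\psi(0)$ for some $t$. Writing $f$ and $h$ as integrals of indicators, we find levels $s,s'\in(0,1)$ such that $A=\{f\ge s\}$ and $A'=\{h\le s'\}$ satisfy

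$$\operatorname{vol}\big(A\setminus(A'-te)\big)<\operatorname{vol}(A\setminus A').$$

This remains true after intersecting $A'$ with a large centered ball. Each of $A,A'$ contains $\mathcal O(x)$ whenever it contains $x$. So we may take $E=A\cup A'$ and $\Omega=A\cup(A'-te)$.

Q.E.D. (Theorem 2)

*Corollary 1:* Let $\Gamma$ fix no nonzero vector. Consider the property that (5) holds at all orders, for all estimators and all models whose centered conditional densities are $\Gamma$-unimodal.

a) A group of sign changes has this property if and only if it contains all sign changes.

b) A group of permutations, acting on the vectors with zero sum, has it if and only if it contains all permutations.

c) For $n\le3$, the group $\Gamma$ has it if and only if it contains an admissible subgroup.

*Proof of the Corollary:* A $\Gamma$-unimodal function is unimodal for every subgroup of $\Gamma$, so Theorem 1 gives sufficiency. We prove necessity.

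a) Suppose a finite group $\Gamma$ preserves a line $\mathbb Re$, with $|e|=1$, and does not contain the reflection in $e^\perp$. Then it acts faithfully on $e^\perp$, so some unit vector $x_0\in e^\perp$ has trivial stabilizer. The vectors $u,v=x_0\pm te$ satisfy (19) for small $t>0$, and $\Gamma$ fails. This applies to every proper group of sign changes.

b) Suppose $\Gamma$ omits the transposition $(ij)$. Choose $x_0$ whose $i$-th and $j$-th coordinates are equal and largest, the others being smaller and distinct. Its stabilizer is trivial. Let $u,v$ be the projections of the $i$-th and $j$-th basis vectors onto the zero-sum space, each increased by $tx_0$ with $t>0$ small. The first two conditions of (19) hold. As $e$ runs through an orthonormal basis, the sums in (19) add up to $|\Gamma|\langle u,v\rangle<0$, so one of them is negative.

c) For $n=1$ the only group is $\{\pm1\}$, which is admissible. An infinite group in dimension two or three has the orbits of $O(2)$, $O(3)$ or $O(2)\times O(1)$, so it is admissible. A finite subgroup of $O(2)$ is either a reflection group, hence admissible, or lies in $SO(2)$ and fails.

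Let $\Gamma\subset O(3)$ be finite and preserve a line $\mathbb Re$. By the argument for a), it fails unless it contains the reflection in $e^\perp$. In that case $\Gamma=\{\pm1\}\times\Gamma'$ with $\Gamma'\subset O(2)$. Either $\Gamma'$ is a reflection group, and $\Gamma$ is admissible, or $\Gamma$ fixes the area form of $e^\perp$ and fails by Theorem 2 a).

The remaining finite subgroups of $O(3)$ are the seven polyhedral groups. Three lie in $SO(3)$ and fail. Three are reflection groups. The last, the pyritohedral group, contains all sign changes.

Q.E.D. (Corollary 1)

## IV. CONCLUSION

The optimality of the conditional center under the MEE criterion does not depend on rotation invariance. It holds at every Renyi order, and in the sense of majorization, for densities that are unimodal with respect to any admissible group. This includes the singular value symmetry of rectangular matrices and the eigenvalue symmetry of traceless Hermitian matrices.

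The size of the group is not what matters. In the plane, the symmetry of a rectangle suffices, while invariance under a finite group of rotations, of any order, does not.

The converse is partial. We do not know whether, for $n\ge4$, every group with the property of Corollary 1 has an admissible subgroup up to equality of orbits. Also, the counterexamples of Theorem 2 are established only for small $\alpha$.
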